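# The exact noise threshold for learning supports from a mixture of responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $\ell$ unknown $k$-sparse vectors in $\mathbb R^n$. A query is answered by the sign of its inner product with a randomly chosen one of them, and an adversary may flip a fraction $\tau$ of the answers. Polyanskii (NeurIPS 2021) proved that all supports can be learned non-adaptively when $\tau$ is below a bound smaller than $(2\max(k,\ell))^{-\min(k,\ell)}$. We determine the tolerable fraction exactly. For all $k\ge2$ and $\ell\ge1$, the threshold as $n\to\infty$ is
$$\tau^*=\frac{2^{-kH_2(p)}}{4\ell},\qquad p=\min\Big(\frac{\lfloor\log_2\ell\rfloor+1}{k},\frac12\Big).$$
At any fixed fraction of this threshold, our query bound improves on the earlier assumption-free bounds, even the noiseless ones, and it is order-optimal for large $n$. A second scheme reaches the same threshold with a decoder whose running time is polynomial in the number of queries. This answers a question from Polyanskii's paper.

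## 1 Introduction

In 1-bit compressed sensing, a sparse vector is observed only through the signs of linear measurements. When the data come from several populations, one vector is replaced by a family of $\ell$ vectors, and the learner is not told which member produced a given sign. The first task is then to find the support of each member. We ask how many corrupted responses this task can withstand.

The model is due to Gandikota, Mazumdar and Pal [3]. They recovered the supports under a separability assumption: each support has a coordinate that lies in no other support. Under the same assumption, Li and Mazumdar [7] recently reduced the number of queries and obtained decoding time sublinear in $n$. The assumption was removed in [4], at a cost quasi-polynomial in $\ell$. That result allows independent random flips.

The closest work is that of Polyanskii [9], which makes no structural assumption and allows adversarial flips. Its main theorem tolerates every fraction
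$$\tau<\frac{p'}{32\ell},\qquad p'=\Big(\frac{c}{2k\ell}\Big)^{c}\Big(1-\frac{c}{2k\ell}\Big)^{2k\ell-c},\quad c=\min(k,\ell).$$
We know of no later improvement of this range. The decoder in [9] searches through all sparse hypergraphs on $n$ vertices, and decoding in time polynomial in the number of queries is posed there as an open problem.

### 1.1 Our contribution and technique

We find the largest tolerable fraction of flips, including its constant factor. As in [9], we regard the supports as edges of a hidden hypergraph. We show that a random set of density $p$ separates any two sparse hypergraphs with probability at least $2^{-kH_2(p)}$. Comparing candidates directly on the individual responses then corrects errors up to half of this distance (Theorem 1). A pair of families that differ only in very small entries shows that no choice of real queries does better (Theorem 2).

The efficient decoder rests on a recursive form of inclusion–exclusion that is exact on sparse inputs and has Lipschitz constant one. Because the recursion does not amplify errors, we can grow the edges vertex by vertex without losing any noise tolerance (Theorem 3).

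Several ingredients are known.

- The halving argument behind the parameter $\lfloor\log\ell\rfloor+1$ comes from sparse interpolation [10], and a version of it is used for mixtures in [4].
- Conditioning on the variables outside a maximal monomial is the classical way to bound the distance of Reed–Muller codes.
- The converse combines Plotkin's averaging, the standard example of even and odd subsets (see [8]), and Le Cam's two-point method. Related limits for adversarial group testing appear in [2].
- Fast decoding through list recovery of an outer Reed–Solomon code follows [6].

### 1.2 Outline

Sec. 2 defines the problem, and Sec. 3 states the results. The query-efficient scheme, the converse and the fast decoder occupy Secs. 4, 5 and 6. Sec. 7 lists open questions. Three concentration estimates are proved in the supplementary material.

## 2 Problem statement

We write $\log$ for the binary logarithm, $H_2$ for the binary entropy, and $[n]=\{1,\dots,n\}$. An *$s$-random* subset of a set contains each element independently with probability $s$. We put $\mathrm{sign}(a)=1$ for $a\ge0$ and $\mathrm{sign}(a)=-1$ otherwise. Throughout, $k\ge2$, $\ell\ge1$ and $n>k\ell$.

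Fix a family $\mathcal B$ of $\ell$ unit vectors in $\mathbb R^n$, each with at most $k$ non-zero entries. A *non-adaptive scheme* chooses queries $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(q)}\in\mathbb R^n$, possibly at random, before it sees any response. The $i$-th *clean response* is
$$y_i^\circ=\mathrm{sign}\langle\boldsymbol x^{(i)},\boldsymbol\beta\rangle,$$
where $\boldsymbol\beta$ is drawn uniformly from $\mathcal B$, afresh for each $i$. The decoder receives $y_1,\dots,y_q\in\{-1,1\}$ with
$$|\{i:y_i\ne y_i^\circ\}|\le\tau q. \tag{1}$$
As in [9], nothing beyond (1) is required of the noise. In particular, the adversary may use the family, the queries and the clean responses.

**Problem 1** ($\tau$-robust support recovery). *Design a non-adaptive scheme that outputs the multiset $\{\mathrm{supp}(\boldsymbol\beta):\boldsymbol\beta\in\mathcal B\}$ with failure probability $\mathcal O(1/n)$, for every family and every adversary obeying (1).*

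Our bounds use the parameters
$$d=\lfloor\log\ell\rfloor+1,\qquad p=\min(d/k,\,1/2),\qquad\delta=2^{-kH_2(p)},\qquad\tau^*=\frac{\delta}{4\ell}.$$
Thus $2^{d-1}\le\ell<2^d$ and $d\le\ell$. With $t=pk=\min(d,k/2)\ge1$, we have
$$\delta=p^t(1-p)^{k-t}=\Big(\frac p{1-p}\Big)^d(1-p)^k,\qquad (k/t)^t\le\delta^{-1}\le(ek/t)^t. \tag{2}$$

## 3 Our results

The implied constants in the theorems are absolute. We begin with achievability.

**Theorem 1** (Robust support recovery up to the threshold). *Let $0<\epsilon<1$ and $\tau\le(1-\epsilon)\tau^*$. There is a non-adaptive $\tau$-robust scheme that fails with probability at most $1/n$ and uses*
$$\mathcal O\big(\epsilon^{-4}\,\ell^2\,\delta^{-1}\,(\log n+k\ell\log(2\ell))\big)$$
*queries.*

The next statement limits both the noise level and the number of queries.

**Theorem 2** (Converse). *Put $\delta_n=\delta/(1-dk/n)$. Suppose that a non-adaptive $\tau$-robust scheme with $q$ queries fails with probability at most $\gamma$, where $0<\gamma<1/4$. Then*

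*(a) $\displaystyle\tau\le\frac{\delta_n}{4\ell(1-2\gamma)}+\frac1{2q}$;*

*(b) $\displaystyle q\ge\frac{\ell^2}{4\delta_n}\ln\frac1{4\gamma}$ if $\ell\ge2$, and $q\ge k\log(n/k)-1$ if $\ell=1$.*

*In particular, if $k\ell=o(n)$ and $\gamma=o(1)$, then $\tau\le(1+o(1))\tau^*$, however many queries are used.*

So $\tau^*$ is the exact threshold for Problem 1. Moreover, if $\tau\le0.99\,\tau^*$ and $\log n\ge k\ell\log(2\ell)$, the optimal number of queries for failure probability $1/n$ is $\Theta(\ell^2\delta^{-1}\log n)$.

Finally, the threshold can be reached with efficient decoding.

**Theorem 3** (Efficient robust support recovery). *Let $0<\epsilon<1$ and $\tau\le(1-\epsilon)\tau^*$. Problem 1 has a solution with*
$$q=\mathcal O\Big(\epsilon^{-4}k^2\ell^5\delta^{-3}\log\frac n{\epsilon\delta}\Big)$$
*queries whose decoder runs in time polynomial in $q$.*

| Result | Non-adaptive queries | Adversarial flips | Assumption |
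|---|---|---|---|
| [3] | $\mathcal O(\ell^6k^3\log^2n)$ | not treated | separability |
| [7] | $\mathcal O(\ell^5k^3\log^3n)$ | not treated | separability |
| [4] | $\mathcal O(\ell^3(\ell k)^{\log\ell+2}\log^2n)$ | not treated | none |
| [9] | $\mathcal O(k\ell^3(2e\max(k,\ell))^{\min(k,\ell)}\log^2n)$ at $\tau=0$ | $\tau<p'/(32\ell)$ | none |
| Theorem 1 | $\mathcal O(\ell^2\delta^{-1}(\log n+k\ell\log2\ell))$ | $\tau\le(1-\epsilon)\tau^*$ | none |

Table 1: Support recovery with failure probability $\mathcal O(1/n)$, for fixed $\epsilon$.

**Remark 1.** By (2), $\delta^{-1}\le ek^t$, and $t\le\min(k,\ell,\log\ell+1)$. Hence Theorem 1 improves the noise range of [9], and the query bounds of [4] and [9], for all $k\ge2$ and $\ell\ge1$. The tolerable fraction changes as follows.

- For fixed $\ell$, its order changes from $k^{-\ell}$ to $k^{-\lfloor\log\ell\rfloor-1}$.
- For fixed $k$, its order changes from $\ell^{-k-1}$ to $\ell^{-1}$.
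- For $k=\ell$, it changes from $2^{-\Theta(k\log k)}$ to $2^{-\Theta(\log^2k)}$. At $k=\ell=16$ the two values are about $2\cdot10^{-34}$ and $8\cdot10^{-7}$.

Theorem 3 uses more queries than Theorem 1. Its bound is still $\mathrm{poly}(\ell/(\epsilon\delta))\log n$, because $\delta\le p(1-p)^{k-1}\le1/k$.

## 4 Robust support recovery

By a *hypergraph* we mean a multiset of $\ell$ non-empty sets, called edges, each of size at most $k$. Let $H$ be the hypergraph of supports of $\mathcal B$, and let $U$ be the union of its edges. For any multiset $E$ of sets, define
$$f_E(Q)=|\{e\in E:e\cap Q=\emptyset\}|,$$
counting with multiplicity. The piercing number of [9] is $\ell-f_H(Q)$.

Sec. 4.1 relates $f_H$ to the responses and shows how to find $U$. Sec. 4.2 contains the main combinatorial lemma. We use it to separate hypergraphs in Sec. 4.3, and we prove Theorem 1 in Sec. 4.4.

### 4.1 Estimating the union of the supports

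The *query on a pool* $Q\subseteq[n]$ has fresh independent standard Gaussian entries on $Q$ and zeros elsewhere. Our decoders use the pools but not the Gaussian values.

**Lemma 1.** *The clean response to the query on $Q$ satisfies $\mathbf E[\ell y^\circ\mid Q]=f_H(Q)$.*

*Proof.* A vector whose support misses $Q$ gives the response $1$. Any other vector gives a uniformly random sign. □

We will repeatedly use the following observation. If $|\varphi|\le1$, then flipping a fraction $\theta$ of $m$ responses changes $\frac1m\sum_i\varphi(Q_i)\ell y_i$ by at most $2\ell\theta$.

**Lemma 2** (Vertex test). *Let $0<s\le1/2$, $0<\epsilon<1$ and $\mu(s)=s(1-s)^{k-1}$. Let $G$ be a hypergraph on a set $V$. Let $(Q_i,y_i^\circ)$, $i\in[m]$, be i.i.d. pairs in which $Q_i$ is an $s$-random subset of $V$, $y_i^\circ=\pm1$, and $\mathbf E[\ell y_i^\circ\mid Q_i]=f_G(Q_i)$. Define*
$$\widehat U=\Big\{v\in V:\ \frac1m\sum_{i=1}^m\frac{s-\mathbb 1\{v\in Q_i\}}{1-s}\,\ell y_i>\frac{\mu(s)}2\Big\}.$$
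*With probability at least $1-2|V|\exp\big(-m\epsilon^2\mu(s)^2/(20s\ell^2)\big)$ over the clean pairs, $\widehat U$ equals the union of the edges of $G$ for every choice of at most $(1-\epsilon)\mu(s)m/(4\ell)$ flips.*

### 4.2 Stable inclusion–exclusion

Let $T\subseteq[n]$. A *table of order $j$ on $T$* is a real function $g$ on $\{S\subseteq T:|S|\le j\}$. Its norm is $\|g\|_1=\sum_S|g(S)|$. A weight function $w:2^T\to[0,\infty)$ defines the table
$$\widehat w(S)=\sum_{A\subseteq T\setminus S}w(A).$$
We want to recover $w(T)$ from an inaccurate copy of $\widehat w$.

**Definition 1.** For a table $g$ of order $j$ on $T$, define $\mathrm{up}(g)$ and $\mathrm{low}(g)$ recursively.

- If $T=\emptyset$, both equal $g(\emptyset)$.
- If $T\ne\emptyset$ and $j=0$, then $\mathrm{up}(g)=g(\emptyset)$ and $\mathrm{low}(g)=0$.
- Otherwise let $v=\max T$. On $T'=T\setminus\{v\}$ form the tables
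$$g^{\rm all}(S)=g(S),\qquad g^{\rm out}(S)=g(S\cup\{v\}),\qquad g^{\rm in}(S)=g(S)-g(S\cup\{v\}),$$
of orders $j$, $j-1$ and $j-1$, respectively. Set
$$\mathrm{up}(g)=\min\{\mathrm{up}(g^{\rm in}),\ \mathrm{up}(g^{\rm all})-\mathrm{low}(g^{\rm out})\},$$
$$\mathrm{low}(g)=\max\{\mathrm{low}(g^{\rm in}),\ \mathrm{low}(g^{\rm all})-\mathrm{up}(g^{\rm out})\}.$$

**Lemma 3.** *The following statements hold for tables of order $j$ on $T$.*

*(i) For every weight function $w$, we have $\mathrm{low}(\widehat w)\le w(T)\le\mathrm{up}(\widehat w)$.*

*(ii) If $w$ is non-zero on fewer than $2^j$ sets, both inequalities are equalities.*

*(iii) For arbitrary tables $g,h$, we have $|\mathrm{up}(g)-\mathrm{up}(h)|\le\|g-h\|_1$, and likewise for $\mathrm{low}$.*

*Proof.* We use induction on $|T|$. The case $T=\emptyset$ is immediate. So is the case $j=0$, in which the hypothesis of (ii) means $w=0$.

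In the remaining case, define weight functions on $2^{T'}$ by
$$w^{\rm in}(A)=w(A\cup\{v\}),\qquad w^{\rm out}(A)=w(A),\qquad w^{\rm all}=w^{\rm in}+w^{\rm out}.$$
For $g=\widehat w$, their tables are $g^{\rm in}$, $g^{\rm out}$ and $g^{\rm all}$. Furthermore,
$$w(T)=w^{\rm in}(T')=w^{\rm all}(T')-w^{\rm out}(T').$$
By induction, both entries of the minimum are at least $w(T)$, and both entries of the maximum are at most $w(T)$. This proves (i).

Under the hypothesis of (ii), $w^{\rm all}$ is non-zero on fewer than $2^j$ sets. Also, at least one of $w^{\rm in},w^{\rm out}$ is non-zero on fewer than $2^{j-1}$ sets. If this holds for $w^{\rm in}$, the first entries of the minimum and the maximum equal $w(T)$. If it holds for $w^{\rm out}$, the second entries do. This proves (ii).

For (iii), put $u=g-h$. The three derived tables depend linearly on the original one, and
$$\|u^{\rm in}\|_1\le\|u^{\rm all}\|_1+\|u^{\rm out}\|_1=\|u\|_1.$$
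By induction, each entry of the minimum or maximum changes by at most $\|u\|_1$ when $g$ is replaced by $h$. The same then holds for the minimum and the maximum. □

### 4.3 Separating sparse hypergraphs

A $p$-random set meets $T$ exactly in $S$ with probability $\pi_T(S)=p^{|S|}(1-p)^{|T|-|S|}$. From (2) and $p\le1/2$ we get
$$\pi_T(S)\ge\delta(1-p)^{|T|-k}\ge\delta\qquad\text{for }S\subseteq T,\ |S|\le d,\ |T|\le k. \tag{3}$$
In particular, $\mu(p)\ge\delta$, and a table of order $d$ on such a set $T$ has at most $1/\delta$ entries.

**Lemma 4** (Minimum distance). *If $G\ne G'$ are hypergraphs and $Q$ is $p$-random, then $\Pr\{f_G(Q)\ne f_{G'}(Q)\}\ge\delta$.*

*Proof.* Cancel common edges, with multiplicity. This leaves multisets $E$ and $E'$ that share no edge and satisfy $f_G-f_{G'}=f_E-f_{E'}$. Let $T$ be an inclusion-maximal member of $E\cup E'$, say $T\in E$. Then no member of $E'$ contains $T$.

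Condition on $Q\setminus T=R$. For $A\subseteq T$, let $w(A)$ count the edges $e\in E$ with $e\cap T=A$ and $e\cap R=\emptyset$. Define $w'$ from $E'$ in the same way. Each of these functions is non-zero on at most $\ell<2^d$ sets, while $w(T)\ge1$ and $w'(T)=0$.

By Lemma 3(ii), their tables of order $d$ differ at some $S$. Since $\widehat w(S)=f_E(R\cup S)$ and $\widehat{w'}(S)=f_{E'}(R\cup S)$, the functions $f_G$ and $f_{G'}$ differ when $Q\cap T=S$. By (3), this has conditional probability at least $\delta$. □

Suppose that we have queried $m$ independent $p$-random pools. For hypergraphs $G,G'$, let $\varphi(Q)$ be $1$, $0$ or $-1$ according as $f_G(Q)-f_{G'}(Q)$ is positive, zero or negative. Put
$$Z(G,G')=\frac1m\sum_{i=1}^m\varphi(Q_i)\Big(\ell y_i-\frac{f_G(Q_i)+f_{G'}(Q_i)}2\Big).$$
Note that $Z(G',G)=-Z(G,G')$.

**Lemma 5** (Pairwise comparison). *Fix $G\ne H$ and $0<\epsilon<1$. With probability at least $1-2\exp(-m\epsilon^2\delta/(40\ell^2))$, we have $Z(H,G)>0$ for every choice of at most $(1-\epsilon)\tau^*m$ flips.*

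### 4.4 Proof of Theorem 1

Let $c_0$ be a sufficiently large absolute constant. The main block of queries uses
$$m=\big\lceil c_0\,\epsilon^{-4}\ell^2\delta^{-1}(\log n+k\ell\log(2\ell))\big\rceil$$
independent $p$-random pools. We first find $U$, distinguishing two cases.

*Case 1: $2^t\le64/\epsilon$.* No other queries are made. Apply Lemma 2 to the main block with $s=p$. The noise level is admissible because $\mu(p)\ge\delta$. Since $1-p\ge4^{-p}$,
$$\mu(p)^2/p\ge\delta(1-p)^k\ge\delta\,4^{-t}\ge\delta\epsilon^2/64^2.$$
Hence $\widehat U=U$ except with probability $1/(2n)$.

*Case 2: $2^t>64/\epsilon$.* Add $m'=\lceil\epsilon m/4\rceil\le\epsilon m/2$ independent $(1/k)$-random pools. The total number of flips is at most
$$(1-\epsilon)(1+\epsilon/2)\tau^*m\le(1-\epsilon/2)\tau^*m. \tag{4}$$
As $k-t\ge t$, Bernoulli's inequality gives $(1-p)^{-(k-t)}=(1+\frac t{k-t})^{k-t}\ge2^t$. Therefore
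$$k\delta=t\,p^{t-1}(1-p)^{k-t}\le t\,2^{1-2t}\le2^{1-t}<\epsilon/32.$$
Using $\mu(1/k)\ge1/(ek)$, we see that the fraction of flips in the added block is at most
$$\frac{4\tau^*}{\epsilon}=\frac{\delta}{\epsilon\ell}<\frac1{32k\ell}\le\frac12\cdot\frac{\mu(1/k)}{4\ell}.$$
Apply Lemma 2 to this block with $s=1/k$ and with $1/2$ in place of $\epsilon$. It fails with probability at most $2n\exp(-m'/(80e^2k\ell^2))$. This is at most $1/(2n)$ because $\delta^{-1}\ge k$.

In both cases, the decoder now considers the hypergraphs whose edges lie in $\widehat U$. It outputs a candidate $G$ with $Z(G,G')>0$ for all other candidates $G'$, where $Z$ is computed on the main block. By antisymmetry, at most one such candidate exists.

The fixed set $U$ has at most $k\ell$ elements, so it carries at most $(e\ell)^{k\ell}$ hypergraphs. Bound (4) holds in both cases. By Lemma 5 with $\epsilon/2$ and a union bound, $H$ wins against all other hypergraphs on $U$ except with probability
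$$2(e\ell)^{k\ell}\exp\big(-m\epsilon^2\delta/(160\ell^2)\big)\le1/(2n).$$
Adding the two failure probabilities completes the proof. □

## 5 Converse bounds

In Sec. 5.1 we construct two families that every fixed query is unlikely to separate. Both parts of Theorem 2 are derived from this pair in Sec. 5.2.

### 5.1 Constructing confusable families

If $d\le k/2$, let $j=d$. Otherwise let $j$ be $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$ with equal probability. Then $1\le j\le\min(d,k-1)$ and
$$\mathbf E\big[s^j(1-s)^{k-j}\big]\le\delta\qquad\text{for all }s\in[0,1]. \tag{5}$$
Indeed, in the first case the maximum is attained at $s=d/k$. In the second case the expectation is $(s(1-s))^{k/2}$ for even $k$ and $\frac12(s(1-s))^{(k-1)/2}$ for odd $k$. Both are at most $2^{-k}=\delta$.

Given $j$, draw $v_1,\dots,v_k$ independently and uniformly from $[n]$, conditioned on the event that each of $v_1,\dots,v_j$ occurs only once in the sequence. This event has probability at least $1-dk/n$. Put
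$$v=v_1,\qquad A=\{v_2,\dots,v_j\},\qquad C=\{v_{j+1},\dots,v_k\}\ne\emptyset.$$
For every fixed $Q\subseteq[n]$, inequality (5) with $s=|Q|/n$ gives
$$\Pr\{A\cup\{v\}\subseteq Q,\ C\cap Q=\emptyset\}\le\delta_n. \tag{6}$$

For each $S\subseteq A$, take a vector $\boldsymbol b_S$ with support $C\cup S$. Take $\ell-2^{j-1}\ge0$ further vectors with support $C\cup A\cup\{v\}$. All non-zero entries of these $\ell$ vectors are independent standard Gaussians.

Let $\sigma$ be an independent uniform sign, and let $\lambda>0$. To obtain $\mathcal B_0(\lambda)$, set coordinate $v$ of $\boldsymbol b_S$ to $\sigma\lambda$ for all $S$ of even size. To obtain $\mathcal B_1(\lambda)$, do this for all $S$ of odd size instead. Finally normalize the vectors, which affects no response.

The support hypergraphs $G_0$ and $G_1$ of the two families differ, since $C$ is an edge of $G_1$ only.

**Lemma 6.** *Fix $\boldsymbol x\in\mathbb R^n$. Almost surely, for $a=0,1$, the number of vectors in $\mathcal B_a(\lambda)$ having negative inner product with $\boldsymbol x$ takes a constant value $N_a(\boldsymbol x)$ for all small enough $\lambda$. The difference $I(\boldsymbol x)=N_0(\boldsymbol x)-N_1(\boldsymbol x)$ lies in $\{0,1\}$, and $\mathbf E\,I(\boldsymbol x)\le\delta_n/2$. Conditioned on $I(\boldsymbol x)=1$, the variable $N_1(\boldsymbol x)$ is binomial with parameters $\ell-1$ and $1/2$.*

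*Proof.* Let $Q=\mathrm{supp}(\boldsymbol x)$. Almost surely, $\langle\boldsymbol x,\boldsymbol b_S\rangle=0$ exactly when $Q$ misses $C\cup S$. A small enough perturbation preserves the sign of a non-zero inner product. It makes a zero inner product negative exactly when $\sigma x_v<0$. Thus
$$\begin{aligned}I(\boldsymbol x)&=\mathbb 1\{\sigma x_v<0,\ C\cap Q=\emptyset\}\sum_{S\subseteq A\setminus Q}(-1)^{|S|}\\&=\mathbb 1\{\sigma x_v<0,\ C\cap Q=\emptyset,\ A\subseteq Q\}.\end{aligned}$$
The bound on the expectation follows from (6) and the independence of $\sigma$.

The event $I(\boldsymbol x)=1$ does not involve the Gaussian values. On this event $\langle\boldsymbol x,\boldsymbol b_\emptyset\rangle=0$, and $\boldsymbol b_\emptyset$ is not perturbed in $\mathcal B_1(\lambda)$. The supports of the other $\ell-1$ unperturbed vectors meet $Q$, so their signs are independent and uniform. □

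### 5.2 Proof of Theorem 2

Draw the two families independently of the scheme's randomness. Lemma 6 then applies to each query, conditionally on the queries.

*Part (a).* Couple the two clean response words as follows. Draw independent uniform $u_1,\dots,u_q\in[\ell]$. Under either family, let the $i$-th response be $-1$ exactly when $u_i$ is at most the number of its vectors having negative inner product with $\boldsymbol x^{(i)}$. Both words have the correct distribution.

Let $\Delta_\lambda$ be their Hamming distance. By Lemma 6, almost surely $\Delta_\lambda$ equals a limit $\Delta$ for all small enough $\lambda$, and
$$\mathbf E\,\Delta=\frac1\ell\sum_{i=1}^q\mathbf E\,I(\boldsymbol x^{(i)})\le\frac{q\delta_n}{2\ell}.$$

Fix the pair of families. Whichever family is the true one, the adversary can sample the other word from its conditional distribution. If $\Delta_\lambda\le2\lfloor\tau q\rfloor$, the adversary sends the lexicographically first word within distance $\lfloor\tau q\rfloor$ of both. Otherwise it flips nothing.

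In the first event the decoder has the same input under both families, so it errs for at least one of them. Hence $\Pr\{\Delta_\lambda\le2\lfloor\tau q\rfloor\}\le2\gamma$. Letting $\lambda\to0$ and applying Markov's inequality, we obtain
$$(1-2\gamma)(2\lfloor\tau q\rfloor+1)\le\frac{q\delta_n}{2\ell}.$$
Since $2\lfloor\tau q\rfloor+1\ge2\tau q-1$, this proves (a).

*Part (b).* Let the adversary flip nothing, and first suppose $\ell\ge2$. For distributions $P_0,P_1$ on a finite set, the two error probabilities of any test sum to at least
$$\sum_y\min(P_0(y),P_1(y))\ge\frac12\Big(\sum_y\sqrt{P_0(y)P_1(y)}\Big)^2,$$
where the inequality follows from Cauchy–Schwarz. Given the families and the queries, the responses are independent, so the last sum factorizes. Averaging and letting $\lambda\to0$ gives
$$\gamma\ge\frac14\,\mathbf E\prod_{i=1}^q(1-\omega_i)^2.$$
Here $\omega_i=0$ if $I(\boldsymbol x^{(i)})=0$. Otherwise, with $N=N_1(\boldsymbol x^{(i)})$,
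$$\omega_i=\frac{(\sqrt{N+1}-\sqrt N)^2+(\sqrt{\ell-N}-\sqrt{\ell-N-1})^2}{2\ell}\le\frac1{2\ell}\Big(\frac1{N+1}+\frac1{\ell-N}\Big)\le\frac12.$$

For the binomial variable of Lemma 6, both $1/(N+1)$ and $1/(\ell-N)$ have mean $2(1-2^{-\ell})/\ell$. Therefore $\mathbf E\,\omega_i\le\delta_n/\ell^2$. Using $1-\omega\ge e^{-2\omega}$ on $[0,1/2]$ and Jensen's inequality, we get $\gamma\ge\frac14\exp(-4q\delta_n/\ell^2)$, as required.

For $\ell=1$, choose the support uniformly among the $k$-subsets of $[n]$. The success probability is at most $2^q/\binom nk$, so $q\ge k\log(n/k)-1$.

Finally, let $k\ell=o(n)$ and $\gamma=o(1)$. Then $\delta_n=(1+o(1))\delta$. Part (b) gives $q\tau^*\to\infty$, where for $\ell=1$ we use $\delta\ge1/(ek)$. Part (a) now yields $\tau\le(1+o(1))\tau^*$. □

**Remark 2.** The same arguments locate the critical radius for the robust resolvable matrices of [9]. Such a matrix is a list of $m$ subsets of $[n]$ on which any two distinct hypergraphs have different piercing numbers at least $2\alpha m+1$ times.

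For $\alpha=(1-\epsilon)\delta/2$, a list of $\mathcal O(\epsilon^{-2}k\ell\delta^{-1}\log n)$ independent $p$-random sets works with positive probability. This follows from Lemma 4, Chernoff's bound and a union bound over at most $n^{2k\ell}$ pairs.

Conversely, the alternating sum in Lemma 6 shows that $f_{G_1}(Q)-f_{G_0}(Q)$ is the indicator of the event in (6). Averaging over the construction, no such matrix exists for $\alpha\ge\delta_n/2$.

## 6 Efficient recovery

Sec. 6.1 turns Lemma 3 into a test of whether a set lies inside an edge, and uses this test to recover $H$ from any superset of $U$. Sec. 6.2 arranges the pools so that a small superset can be found quickly.

### 6.1 Testing containment in an edge

Let $Q_1,\dots,Q_q$ be the pools. Let $F$ be a sub-multiset of $H$, consisting of the edges already found. For $T\subseteq[n]$ with $1\le|T|\le k$, form the following table of order $d$ on $T$:
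$$g(S)=\frac1{q\,\pi_T(S)}\sum_{i=1}^q\mathbb 1\{Q_i\cap T=S\}\big(\ell y_i-f_F(Q_i)\big).$$
We say that $\mathrm{Test}(F,T)$ *accepts* if $\mathrm{up}(g)>\frac12(1-p)^{k-|T|}$.

**Lemma 7** (Containment test). *Fix $F$, $T$ and $0<\epsilon<1$. Let $q\ge256\,\ell^2\epsilon^{-2}\delta^{-3}$. Suppose that the pools are independent, and that $Q_i\cap(U\cup T)$ is a $p$-random subset of $U\cup T$ for all but at most $\epsilon\delta q/(24\ell)$ indices $i$.*

*Then, with probability at least $1-\exp(-q\epsilon^2\delta^2/(512\ell^2))$, the following holds for every choice of at most $(1-\epsilon)\tau^*q$ flips: $\mathrm{Test}(F,T)$ accepts if and only if $T$ is contained in an edge of $H\setminus F$.*

---

**Algorithm 1:** Recovering the edges one at a time

**Data:** the pools, the responses, and a set $W$ with $U\subseteq W\subseteq[n]$

**Result:** the multiset $F$ of supports

1. Set $F\leftarrow\emptyset$.
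2. Repeat $\ell$ times:
   - Set $T\leftarrow\emptyset$.
   - For each $v\in W$ in increasing order, add $v$ to $T$ if $|T|<k$ and $\mathrm{Test}(F,T\cup\{v\})$ accepts.
   - Add one copy of $T$ to $F$.

---

Suppose that all tests answer correctly. At the end of a scan, $T$ lies in some edge $e$ of $H\setminus F$. Any vertex of $e\setminus T$ would have been accepted when it was scanned, so $T=e$. Hence the algorithm outputs $H$.

Correct tests reject all vertices outside $U$. The tests made in an error-free run are therefore among those of the error-free run with $W=[n]$. Call the latter tests *essential*. There are at most $\ell n$ of them, they depend only on $H$, and each has $|U\cup T|\le k\ell+1$. If all essential tests are correct, the algorithm succeeds for every $W\supseteq U$, including one computed from the responses.

### 6.2 Proof of Theorem 3

We use the following result of Guruswami and Sudan.

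**Lemma 8** (List recovery, [5]). *Let $\mathbb F$ be a finite field and $1\le r\le|\mathbb F|$. Given $N$ distinct points of $\mathbb F^2$, one can list, in time polynomial in $N$ and $|\mathbb F|$, all polynomials of degree less than $r$ whose graphs contain more than $\sqrt{rN}$ of the points.*

*The queries.* Put $K=\lceil64k^2\ell^3/(\epsilon^2\delta)\rceil$. Let $M\ge2$ be the least power of two with $M\ge K\lceil\log n/\log M\rceil$, and put $r=\lceil\log n/\log M\rceil$. Let $\mathbb F$ be the field with $M$ elements.

Use base-$M$ digits to assign distinct polynomials $P_v$ over $\mathbb F$, of degree less than $r$, to the vertices $v\in[n]$. For $b\in\mathbb F$, put $h_b(v)=P_v(b)$.

There is one block of queries for each $b\in\mathbb F$. For a sufficiently large absolute constant $c_1$, the block has
$$m=\lceil c_1\epsilon^{-2}\ell^2\delta^{-2}\log M\rceil$$
pools $h_b^{-1}(R_{b,i})$, where all the $R_{b,i}$ are independent $p$-random subsets of $\mathbb F$. Thus $q=Mm$.

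By minimality, $M/2<K(1+2\log n/\log M)$. So either $M<4K$ or $M\log M<8K\log n$. In both cases $M\log M=\mathcal O(K\log(nK))$, which gives the stated bound on $q$. Also $M\log M\ge K\log n$, whence
$$q\ge c_1\epsilon^{-2}\ell^2\delta^{-3}\log n. \tag{7}$$

*Finding a superset of $U$.* Let $h_b(H)$ be the hypergraph on $\mathbb F$ formed by the images of the edges of $H$. We have $f_H(h_b^{-1}(R))=f_{h_b(H)}(R)$. Hence Lemma 2 applies in block $b$, with $V=\mathbb F$, $s=p$, and $\epsilon/2$ in place of $\epsilon$. Let $L_b$ be the resulting set if it has at most $k\ell$ elements, and let $L_b=\emptyset$ otherwise.

Call a block *atypical* if its clean data fall outside the event of Lemma 2. Blocks are atypical independently, each with probability at most
$$2M\exp\big(-m\epsilon^2\delta^2/(80\ell^2)\big)\le M^{-2}.$$
The probability of at least $r$ atypical blocks is at most $M^r\cdot M^{-2r}\le1/n$. Assume from now on that there are fewer than $r$ of them, and note that $r\le M/K\le\epsilon M/4$.

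The number of blocks with more than $(1-\epsilon/2)\tau^*m$ flips is at most
$$\frac{1-\epsilon}{1-\epsilon/2}\,M\le(1-\epsilon/2)M.$$
Since $\mu(p)\ge\delta$, it follows that $L_b=h_b(U)$ for at least $\epsilon M/4$ values of $b$.

Apply Lemma 8 to the at most $k\ell M$ points $(b,z)$ with $z\in L_b$. The graph of $P_v$, for $v\in U$, contains at least $\epsilon M/4$ of them. This exceeds $\sqrt{rk\ell M}$ because $M\ge Kr$. So the vertices whose polynomials are listed form a set $W\supseteq U$, and $|W|$ is polynomial in $q$.

*Recovering $H$.* Run Algorithm 1 on $W$, using all $q$ responses. Fix an essential test. Two distinct polynomials agree at fewer than $r$ points, and $U\cup T$ contains at most $k^2\ell^2$ pairs. The fraction of blocks in which $h_b$ is not injective on $U\cup T$ is thus at most
$$k^2\ell^2r/M\le k^2\ell^2/K\le\epsilon\delta/(24\ell).$$
In every other block, the pools meet $U\cup T$ in $p$-random subsets. By Lemma 7 and (7), all essential tests are correct except with probability $\ell n\exp(-c_1\log n/512)\le1/n$. The total failure probability is at most $2/n$.

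*Running time.* The decoder stores only the sets $R_{b,i}$ and the responses. It decides whether a vertex lies in a pool by evaluating one polynomial. Each of $k,\ell,M,1/\delta$ and $\log n$ is at most $q$. Hence the vertex tests and the list recovery take time polynomial in $q$.

Algorithm 1 makes at most $\ell|W|$ tests, each on a table with at most $1/\delta$ entries. A path in the recursion of Definition 1 has at most $k$ steps, of which at most $d$ are of type "in" or "out". The number of leaves is therefore at most
$$\sum_{i\le d}2^i\binom ki\le\frac{2^d}{\delta}\le\frac{2\ell}{\delta}.$$
All numbers involved are rationals of polynomial bit length. This completes the proof. □

## 7 Conclusion

For $k\ge2$, non-adaptive support recovery from a mixture of sign responses has the adversarial noise threshold $2^{-kH_2(p)}/(4\ell)$. Any fixed fraction of it can be reached with an order-optimal number of queries when $n$ is large. It can also be reached with decoding time polynomial in the number of queries.

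We obtained these two guarantees with different schemes, and it is open whether one scheme can provide both. We also do not know whether the term $k\ell\log(2\ell)$ in Theorem 1 is needed, or what the best dependence on $\epsilon$ is. Our converse does not cover adaptive queries, or weaker adversaries that cannot see the clean responses.

# A Supplementary Material

We use two standard inequalities; see [1].

**Proposition 1** (Bernstein). *Let $X_1,\dots,X_m$ be i.i.d. with $|X_i|\le b$ and $\mathbf EX_i^2\le\nu$. Their average $\overline X$ satisfies, for $u>0$,*
$$\Pr\{|\overline X-\mathbf EX_1|\ge u\}\le2\exp\Big(-\frac{mu^2}{2\nu+4bu/3}\Big).$$

**Proposition 2** (McDiarmid). *Let $\Phi$ be a function of $q$ independent variables that changes by at most $b$ when one variable is changed. Then, for $u>0$,*
$$\Pr\{\Phi\ge\mathbf E\Phi+u\}\le\exp\big(-2u^2/(qb^2)\big).$$

## A.1 Proof of Lemma 2

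Fix $v$, and write $\mu=\mu(s)$ and $\varphi(Q)=(s-\mathbb 1\{v\in Q\})/(1-s)$. Then $|\varphi|\le1$, $\mathbf E\varphi=0$ and $\mathbf E\varphi^2=s/(1-s)\le2s$.

An edge not containing $v$ contributes zero to $\mathbf E[\varphi f_G]$, by independence. Consequently
$$\mathbf E[\varphi(Q)\ell y^\circ]=\sum_{e\in G:\,v\in e}s(1-s)^{|e|-1}.$$
This is zero if $v$ lies in no edge, and at least $\mu$ otherwise.

Apply Proposition 1 with $b=\ell$, $\nu=2s\ell^2$ and $u=\epsilon\mu/2$. As $\mu\le s$, the clean average differs from its mean by less than $\epsilon\mu/2$, except with probability $2\exp(-m\epsilon^2\mu^2/(20s\ell^2))$. The flips move the average by at most $(1-\epsilon)\mu/2$. The total deviation is less than $\mu/2$, so $v$ is classified correctly. A union bound over $v\in V$ finishes the proof. □

## A.2 Proof of Lemma 5

Let $D=\mathbf E|f_H(Q)-f_G(Q)|$ for a $p$-random set $Q$. Both functions take integer values, so Lemma 4 gives
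$$D\ge\Pr\{\varphi(Q)\ne0\}\ge\delta.$$
By Lemma 1, each clean summand of $Z(H,G)$ has mean $D/2$. Its absolute value is at most $2\ell$, and it vanishes when $\varphi=0$. Its second moment is therefore at most $4\ell^2D$.

By Proposition 1 with $u=\epsilon D/2$, the clean value of $Z(H,G)$ exceeds $(1-\epsilon)D/2$, except with probability
$$2\exp\big(-m\epsilon^2D/(40\ell^2)\big)\le2\exp\big(-m\epsilon^2\delta/(40\ell^2)\big).$$
The flips change this value by at most $2\ell(1-\epsilon)\tau^*=(1-\epsilon)\delta/2$. Hence it remains positive. □

## A.3 Proof of Lemma 7

For $A\subseteq T$, put
$$w(A)=\sum_{e\in H\setminus F:\ e\cap T=A}(1-p)^{|e\setminus T|}.$$
If $T$ lies in an edge of $H\setminus F$, then $w(T)\ge(1-p)^{k-|T|}$. Otherwise $w(T)=0$. The function $w$ is non-zero on fewer than $2^d$ sets, so Lemma 3 gives $|\mathrm{up}(g)-w(T)|\le\|g-\widehat w\|_1$. In view of (3), it suffices to prove
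$$\sum_{S\subseteq T,\ |S|\le d}\pi_T(S)\,|g(S)-\widehat w(S)|<\delta/2. \tag{8}$$

Define tables of order $d$ by
$$X_i(S)=\mathbb 1\{Q_i\cap T=S\}\big(\ell y_i^\circ-f_F(Q_i)\big),\qquad a(S)=\pi_T(S)\widehat w(S),$$
and let $\overline X$ be the average of the $X_i$. The $X_i$ are independent, and each has at most one non-zero entry, of magnitude at most $2\ell$. Also $\|a\|_1\le\ell$. The left side of (8) is bounded by the sum of three errors.

*Bias.* If $Q_i\cap(U\cup T)$ is $p$-random, then $\mathbf EX_i=a$ by Lemma 1. For any other index, $\|\mathbf EX_i-a\|_1\le3\ell$. Hence $\|\mathbf E\overline X-a\|_1\le\epsilon\delta/8$.

*Sampling error.* Let $\Phi=\|\overline X-\mathbf E\overline X\|_1$. A table has at most $1/\delta$ entries, so Cauchy–Schwarz and independence give
$$\mathbf E\Phi\le\big(\delta^{-1}\,\mathbf E\|\overline X-\mathbf E\overline X\|_2^2\big)^{1/2}\le\Big(\frac{4\ell^2}{\delta q}\Big)^{1/2}\le\frac{\epsilon\delta}8.$$
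Changing one $X_i$ changes $\Phi$ by at most $4\ell/q$. By Proposition 2, $\Phi\le\epsilon\delta/4$ except with probability $\exp(-q\epsilon^2\delta^2/(512\ell^2))$.

*Flips.* Each flip changes at most one entry of $\overline X$, by $2\ell/q$. Together the flips contribute at most $(1-\epsilon)\delta/2$.

The three errors sum to at most $\delta/2-\epsilon\delta/8$, which proves (8). □
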